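# HOW LONG MUST THE ALLOCATION GAP BE PAID? AN EXACT REGRET LAW FOR NON-STATIONARY BANDITS WITH KNAPSACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spending a budget evenly loses an allocation gap $\Gamma_b$ against a planner who moves it between rounds. Recent work bounds the regret of non-stationary Bandits with Knapsacks by $\Gamma_b$ plus a tracking term, and gives two instances such that every policy pays $\Gamma_b$ on one of them. We ask on which instances a policy with this guarantee must pay the gap. The guarantee turns the policy into an investor who holds about $T^{2/3}$ in capital and trades at the shadow prices. On every instance whose price path is short, the policy therefore pays the whole gap. When $N$ seasons recur according to a Markov chain and the budgets bind, the capital can compound. The optimal regret is then

$$(1+o(1))\,\Gamma_b\,\min\Big\{1,\ \frac{\log(T^{1/3}/N)}{gN}\Big\},$$

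where $g$ is the Kelly growth rate of the shadow prices. The lower bound holds even if the chain is known. One algorithm attains it with bandit feedback and no knowledge of the seasons, and keeps the guarantee on all other instances.

## 1 INTRODUCTION

Advertising and pricing budgets pass through busy and quiet periods, and the same periods come back. Bandits with Knapsacks (BwK) models learning under such budgets (Badanidiyuru et al., 2018). When the means drift by an unknown total amount $V$, Vector-MASTER (Anonymous, 2026) guarantees

$$\mathrm{Reg}\le\Gamma_b+\widetilde O\big(\sqrt T+V^{1/3}T^{2/3}\big).\tag{1}$$

Here $\Gamma_b$ is the value of the global fluid LP minus the sum of the per-round LP values. We call a policy with this guarantee *safe*.

The known lower bound poses one spend-or-save decision. It does not say what happens on a given instance, or when the decision recurs. If cheap and expensive seasons alternate a thousand times, $\Gamma_b$ is still linear in $T$, although the pattern is easy to learn. A safe policy cannot simply follow the pattern, because the pattern may break after the budget has been moved.

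*When may a safe policy stop paying $\Gamma_b$, and how much has it paid by then?*

We give three results.

**The gap is necessary instance by instance.** A safe policy recovers at most about $e^{\mathcal L}$ times its tracking term, where $\mathcal L$ is a logarithmic length of the shadow-price path. This holds for any number of resources, even if the policy is given a correct but untrusted forecast of the instance.

**A Lai–Robbins lower bound.** On Markov seasons, every safe policy pays the gap of about $g^{-1}\log(T^{1/3}/N)$ seasons. The constant $g$ is a growth rate. It is also a Kullback–Leibler distance to the laws under which the prices form a martingale.

**A matching algorithm.** Kelly-BwK satisfies (1) on every instance and attains this lower bound, including its constant. On seasonal instances it reduces the best known safe bound from $\Theta(T)$ to $O((T/N)\log T)$.

## 2 RELATED WORK

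Table 1 evaluates earlier guarantees on $N$ recurring seasons.

Table 1: A check under Safe means that (1) is proved on all instances.

| Reference | Bandit feedback | Safe | Bound on $N$ seasons |
|---|---|---|---|
| Liu et al. (2022) | ✓ | × | $\Theta(T)$ |
| Balseiro et al. (2023) | × | × | $O(T/\sqrt N)$ for periodic input, tuned |
| Braverman et al. (2025) | ✓ | × | order $T/\sqrt N$ at best, tuned |
| Anonymous (2026) | ✓ | ✓ | $\Theta(T)$ |
| This paper | ✓ | ✓ | $O((T/N)\log T)$, optimal constant |

**Spend or save.** Mannor et al. (2009) show that the hindsight optimum is unattainable under long-term constraints. For one constraint, they also show that its convex hull is the highest attainable function of the empirical frequencies. That result is the closest ancestor of our Theorem 1, but a benchmark based on frequencies ignores the order of the rounds. Immorlica et al. (2019), Liu et al. (2022) and Anonymous (2026) prove worst-case lower bounds for BwK. Our bounds apply to a given instance, and the order of its rounds decides the answer.

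**Benchmarks beyond even spending.** Dual descent handles periodic and ergodic input (Balseiro et al., 2023). Braverman et al. (2025) pay the square root of a plan's Earth Mover's Distance from pacing. With full information and a given radius $D$, Braverman et al. (2026) obtain regret $O((\sqrt T+D)\sqrt{\log F})$ against $F$ experts whose cumulative spending stays within $D$ of a schedule. For stochastic arrivals, re-solving with rounding has bounded regret (Bumpensanti & Wang, 2020; Vera & Banerjee, 2021), and our last phase adapts that method. These works do not impose (1). Theorem 2 shows that no method that loses only $O(1)$ seasons can satisfy it.

**Growth and safety.** Log-optimal investment is due to Kelly (1956) and Breiman (1961). We use its supermartingale characterization (Algoet & Cover, 1988). Risking only the surplus over a baseline appears in expert learning (Even-Dar et al., 2008; Kapralov & Panigrahy, 2011) and in conservative bandits (Wu et al., 2016). Our change test uses random probes at many scales, following Auer et al. (2019) and Wei & Luo (2021). What we add is the reduction from (1) to investment at the shadow prices, and the exact regret that results.

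## 3 PROBLEM SETTING

We use the model of Liu et al. (2022) and Anonymous (2026). It has $m\ge2$ arms, one of which is null, and $d$ resources with budget $B=bT$ each. The parameters $m,d,b$ are fixed and $T$ is large.

An instance fixes independent outcome distributions for the $T$ rounds, with rewards and consumptions in $[0,1]$. The table of means in round $t$ is $\theta_t=(\mu_t,C_t)$. Only the pulled arm is observed. A pull that exceeds a budget earns nothing and ends play.

The norm $\|\cdot\|$ is the largest absolute entry. Put $V=\sum_t\|\theta_{t+1}-\theta_t\|$. Write $V(I)$ for the variation inside an interval $I$, and $V_t=V([1,t])$. With $x$ ranging over mixtures of arms, let

$$\phi(\theta)=\max\{\mu x: Cx\le b\mathbf 1\},\qquad \mathrm{LP}=\max\Big\{\sum_t\mu_tx_t:\sum_tC_tx_t\le B\mathbf 1\Big\}.$$

Set $\Phi=\sum_t\phi(\theta_t)$, $\Gamma_b=\mathrm{LP}-\Phi$ and $\mathrm{Reg}=\mathrm{LP}-\mathbb E[\text{reward}]$. Using the best dynamic policy in place of LP changes the regret by $\widetilde O(\sqrt T)$, which is negligible below.

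**Safety.** A policy has *excess* $\mathcal R$, a nonnegative nondecreasing function, if $\mathrm{Reg}\le\Gamma_b+\mathcal R(V)$ on every instance. A family of policies indexed by $T$ is *safe* if $\mathcal R(V)\le T^{o(1)}(\sqrt T+V^{1/3}T^{2/3})$, uniformly in $V$.

**Prices.** Define $\Delta(\theta,x)\in\mathbb R^{d+1}$ by

$$\Delta_0=\mu x-\phi(\theta),\qquad \Delta_j=\Delta_0+1-(Cx)_j/b\quad(1\le j\le d).$$

A *price* of $\theta$ is a probability vector $p=(p_0,\dots,p_d)$ with $p\cdot\Delta(\theta,x)\le0$ for every $x$. Equivalently, $(p_1,\dots,p_d)/b$ is an optimal dual solution of the per-round LP. A price always exists, because the null arm forces every optimal dual $q$ to satisfy $b\|q\|_1\le\phi(\theta)\le1$.

**Seasons.** A *seasonal model* consists of finitely many outcome distributions, called regimes, and an irreducible Markov chain $Q$ on them with stationary law $\pi$. The regimes have distinct tables $\theta^\sigma$. The horizon is split into $N$ seasons of $P=T/N$ rounds, whose regimes follow the chain from any initial state. Deterministic cycles and independent seasons are special cases.

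We assume that each regime has a unique price $p^\sigma$, that all its coordinates are positive, and that the prices are not all equal. In particular, every resource binds in every regime.

For regime counts $\nu\ge0$ and budgets $s\ge0$, let

$$J(\nu,s)=\max\Big\{\sum_\sigma\nu_\sigma\mu^\sigma x^\sigma:\sum_\sigma\nu_\sigma C^\sigma x^\sigma\le s\Big\}.$$

With $\bar\phi=\sum_\sigma\pi_\sigma\phi(\theta^\sigma)$, the *gap rate* and the *growth rate* are

$$\gamma=J(\pi,b\mathbf 1)-\bar\phi,\qquad g=\sum_\sigma\pi_\sigma\max_w\sum_{\sigma'}Q_{\sigma\sigma'}\log\sum_{j=0}^d w_j\frac{p^{\sigma'}_j}{p^\sigma_j}.\tag{2}$$

The maximum is over probability vectors $w$. Both rates are positive (Lemma 5). As $N\to\infty$, $\Gamma_b/T\to\gamma$ in probability.

## 4 KELLY-BWK

Put $\ell=\lceil\log T\rceil$ and $\kappa=\lceil\log\log T\rceil$. We use Vector-MASTER as a black box, through the following consequence of Theorem 1 of Anonymous (2026).

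**Base guarantee.** On any horizon $T'\le T$ with budget $bT'$, the base policy never exceeds its budget. With probability at least $1-T^{-3}$, it earns the sum of the per-round LP values minus at most

$$\mathcal R_0(V)=\ell^{c_0}\big(\sqrt T+V^{1/3}T^{2/3}\big),$$

where $c_0\ge5$ is a constant.

Define the error scale $E=\ell^{c_0}T^{2/3}$, the stake $R=\ell E$ and the fee $f=\ell^2T^{2/3}$.

### 4.1 WAITING FOR A CHANGE

A *sweep* of an interval $I$ pulls arm $t \bmod m$ in each round $t\in I$ and returns the empirical table $\hat\theta_I$. A *short sweep* has length $\ell^4$.

Stage 1 makes a *check* at the start and then every $\lceil\sqrt T\rceil$ rounds. A check consists of $\lceil\ell^4/b\rceil$ null pulls followed by a short sweep. The base policy plays the other rounds, with budget $b$ times their number. The stage ends, at time $\tau$, when the table from a check differs from the first such table by more than $1/\ell$. This certifies enough variation for (1) to cover the loss of the stake.

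### 4.2 THE AUDITOR

The *scales* are the powers of two in $[m,T^{2/3}]$, and $\bar h$ is the largest. Put $\delta_h=\sqrt{5m\ell/h}$ and $\delta=\delta_{\bar h}$. At each scale $h$, cut the horizon into consecutive *cells* of length $h$. Mark every cell independently with probability $T^{-1/3}$.

Stage 2 is divided into epochs and keeps a library of tables, initially empty. Each epoch starts with an *identification*:

1. Make a short sweep. If its table is within $1/\ell$ of a library table, that library table is the epoch's *guess* $\hat\theta$.
2. Otherwise sweep $\bar h$ rounds and then make a second short sweep. If the two short sweeps agree within $1/\ell$, add the long sweep's table to the library and use it as the guess. If they disagree, end the epoch.

After identification, the rounds of marked cells are swept, and the trader of Section 4.3 plays the other rounds. The epoch ends when a marked cell $I$ that began after the guess was fixed finishes with $\|\hat\theta_I-\hat\theta\|>2\delta_{|I|}$.

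Let $\hat\phi_t=1$ during identification and $\hat\phi_t=\phi(\hat\theta)$ otherwise. Let $r_t$ be the reward, $S_t$ the cumulative consumption and $e_t$ the number of epochs begun. The *debt* and the *account* are

$$y_t=\max_j\,(S_{t,j}/b-t)^+,\qquad Z_t=R+\sum_{\tau<s\le t}(r_s-\hat\phi_s)-y_t-fe_t.$$

### 4.3 THE TRADER

For $z\in\mathbb R^{d+1}$, let $\mathrm{play}(z)$ be a mixture that maximizes $\min_j(\Delta_j(\hat\theta,x)-z_j)$. The trader has three phases.

**A. Observe.** Use $\mathrm{play}(0)$ for $\kappa^5$ epochs. Record the share of time $\hat\pi_\sigma$ spent under each library table and the transition frequencies $\hat Q$ between consecutive guesses. Choose a price $\hat p^\sigma$ of each table. Let $\hat w^\sigma$ solve the inner maximum in (2) with $\hat Q$ and $\hat p$.

**B. Invest.** Start with holdings $A=(R/2)\mathbf 1$. Put $M^+=\tau/\kappa^4$ and $L=\lceil\tau/\kappa^2\rceil$. When an epoch fixes its guess $\sigma$, compute $M=\hat p^\sigma\cdot A$ and set

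$$A'_j=\hat w^\sigma_jM/\hat p^\sigma_j\ \text{ if }M<M^+,\qquad A'=M\mathbf 1\ \text{ otherwise}.$$

Use $\mathrm{play}((A'-A)/L)$ during the next $L$ rounds, replace $A$ by $A'$, and return to $\mathrm{play}(0)$. The phase ends after the first transfer with $M\ge M^+$.

**C. Re-solve.** Use blocks of $H=\kappa^3\tau$ rounds. At the start $t$ of a block, put $a=(B\mathbf 1-S_t)/(T-t)$. Solve the program $J(\hat\pi,a+\delta\mathbf 1)$ with the library tables, obtaining mixtures $\hat x^\sigma$. In each mixture, move all entries below $1/\kappa$ onto the largest entry, and call the result $\tilde x^\sigma$. Under guess $\sigma$, use

$$\alpha\tilde x^\sigma+(1-\alpha)\,\mathrm{play}(0).$$

Here $\alpha=\kappa^{-8}$ in the first $\kappa^9$ blocks, called the *warm-up*, and $\alpha=1$ afterward.

On non-seasonal instances these rules may be undefined or interrupted. The trader then pulls the null arm. The safety proof does not depend on the trader's choices.

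**Algorithm 1: Kelly-BwK**

1. Run the base policy with checks until time $\tau$.
2. Run the auditor and the trader while $Z_t\ge0$ and every resource has at least one unit left.
3. If Stage 2 ends at $t<T$, pull the null arm $\lceil y_t\rceil$ times. Run a fresh base policy on the remaining rounds, with budget $b$ per round.

## 5 MAIN RESULTS

For any choice of prices $p_t$ of $\theta_t$, define the path length

$$\mathcal L=\sum_{t<T}\log\max_j\frac{p_{t+1,j}}{p_{t,j}},\qquad\text{with }0/0=0.$$

**Theorem 1 (Every instance).** *On every instance, a policy with excess $\mathcal R$ satisfies*

$$\mathrm{Reg}\ge\Gamma_b-\big(\mathcal R(V+1)+1/b\big)e^{\mathcal L}.$$

Thus a safe policy has $\mathrm{Reg}=\Gamma_b\pm T^{2/3+o(1)}$ whenever $V=T^{o(1)}$ and $\mathcal L=o(\log T)$. For one real arm with unit cost and $b\le1/2$, the price is $(1-b\mu_t,b\mu_t)$. Rewards in $[1/4,1]$ then give $\mathcal L\le4V$, so every such instance with $V=o(\log T)$ is hard. In particular, a safe policy pays the gap on *both* of the worlds of Anonymous (2026), where $\mathcal L\le\log2$.

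The proof uses $d+1$ ways in which the future can turn. Either everything becomes worthless, or one resource becomes as valuable as possible. A safe policy must stay solvent in each case. Its $d+1$ margins form a portfolio without short positions, and each round trades that portfolio at the current price.

In the next two theorems, fix a seasonal model and constants $c,\eta>0$. Let $N\to\infty$ with $N\le T^{1/3-c}$, and put

$$\Lambda=\log(T^{1/3}/N),\qquad \mathrm{Reg}^*=\gamma\,\frac TN\,\min\{N,\Lambda/g\}.$$

The probabilities refer to the sequence of regimes. Reg is the expected regret on the resulting instance.

**Theorem 2 (Lower bound).** *Every safe family, even one that knows the model and $N$, has $\mathrm{Reg}\ge(1-\eta)\mathrm{Reg}^*$ with probability tending to one.*

**Theorem 3 (Matching upper bound).** *Kelly-BwK is given only $T,m,d,b$.*

1. *On every instance it respects the budgets on every sample path and satisfies (1).*
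2. *On every seasonal model it has $\mathrm{Reg}\le(1+\eta)\mathrm{Reg}^*$ with probability tending to one.*

The capital starts near $T^{2/3}$ and grows by a factor of about $e^g$ per season. The gap is paid until the capital can cover the loss of one season, which is of order $T/N$. This takes $\Lambda/g$ seasons.

The formula has the form of Lai & Robbins (1985): a gap, times a logarithm, divided by a divergence. Lemma 5 shows that

$$g=\sum_\sigma\pi_\sigma\min\Big\{\sum_{\sigma'}Q_{\sigma\sigma'}\log\frac{Q_{\sigma\sigma'}}{q_{\sigma'}}:\ q\ge0,\ \sum_{\sigma'}q_{\sigma'}p^{\sigma'}\le p^\sigma\Big\}.\tag{3}$$

Sending the missing mass of $q$ to the $d+1$ extreme futures makes the price a martingale.

For a deterministic cycle, $\mathcal L=(1+o(1))gN$. So the threshold $\mathcal L=\frac13\log T$ in Theorem 1 is sharp, including the constant. A larger worst-case allowance moves the threshold as follows.

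**Corollary 4 (Larger stakes).** *Fix $\beta\in[2/3,1)$ and allow an additional $T^\beta$ in the excess. For $N\le T^{1-\beta-c}$, Theorems 2 and 3 hold with $\Lambda=\log(T^{1-\beta}/N)$ and stake $R=\ell E+T^\beta$.*

## 6 A WORKED INSTANCE

We repeat the two-world example of Anonymous (2026). There is one real arm with unit cost, and $b=1/2$. Odd seasons have reward $1/2$. Each even season has reward $3/4$ or $1/4$, chosen by a fair coin.

The planner earns $5/16$ per round and even spending earns $1/4$, so $\gamma=1/16$. The middle, high and low regimes have prices $(3/4,1/4)$, $(5/8,3/8)$ and $(7/8,1/8)$.

From the middle regime the price is a martingale, so the best expected log growth is zero. Returning from the high regime multiplies the capital by $6/5$, and returning from the low regime multiplies it by $2$. Hence $g=\frac14\log\frac{12}5$, and

$$\mathrm{Reg}^*=\min\Big\{\frac T{16},\ \frac TN\cdot\frac{\log(T^{1/3}/N)}{4\log(12/5)}\Big\}.$$

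Every safe policy pays the whole gap up to about $1.52\log T$ seasons. Once $N/\log T\to\infty$, Kelly-BwK pays a vanishing fraction of it.

## 7 CONCLUSIONS

A policy with guarantee (1) pays the allocation gap until its tracking allowance has compounded to the size of one season. The shadow prices set the rate of compounding, and one algorithm attains that rate without knowing the model.

The result is asymptotic, and its lower-order terms vanish slowly. The exact constant also needs unique positive prices. Theorem 1 holds without that assumption, but we do not determine the optimal regret when some price is zero or is not unique.

## REFERENCES

P. Algoet and T. Cover. Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. *Annals of Probability*, 1988.

Anonymous. Non-stationary bandits with knapsacks without variation knowledge. Submission to ICLR 2027, 2026.

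P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. *Journal of the ACM*, 2018.

S. Balseiro, H. Lu, and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2023.

M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.

L. Breiman. Optimal gambling systems for favorable games. *Fourth Berkeley Symposium*, 1961.

P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 2020.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

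A. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

N. Immorlica, K. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. *FOCS*, 2019.

M. Kapralov and R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.

J. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 1956.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

S. Liu, J. Jiang, and X. Li. Non-stationary bandits with knapsacks. *NeurIPS*, 2022.

S. Mannor, J. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.

A. Vera and S. Banerjee. The Bayesian prophet: A low-regret framework for online decision making. *Management Science*, 2021.

C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

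Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. *ICML*, 2016.

## A PRICES AND LINEAR PROGRAMS

In statements about seasonal instances, constants may depend on the model. We use three standard facts.

- Mixing with the null arm shows that $\phi$ is $(1+1/b)$-Lipschitz. Hence $\Delta(\theta,x)$ is Lipschitz in $\theta$.
- In the variables $v_{\sigma,i}=\nu_\sigma x^\sigma_i$, the program $J$ has a fixed matrix and right-hand side $(\nu,s)$. By duality, $J$ is a minimum of finitely many linear functions. It is therefore Lipschitz, positively homogeneous and superadditive.
- For a feasible linear system, the distance from any point to the solution set is at most a constant times the point's largest constraint violation. The constant depends only on the matrix (Hoffman, 1952).

Let $w^\sigma$ attain the maximum in (2), and put $G(\sigma,\sigma')=\sum_jw^\sigma_jp^{\sigma'}_j/p^\sigma_j$.

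**Lemma 5 (The two rates).** *We have $\gamma>0$ and $g>0$. Identity (3) holds, and for all $\sigma,j$,*

$$\sum_{\sigma'}Q_{\sigma\sigma'}\frac{p^{\sigma'}_j}{G(\sigma,\sigma')}\le p^\sigma_j.\tag{4}$$

*Proof.* Duality gives $\gamma=\min_p\sum_\sigma\pi_\sigma\max_xp\cdot\Delta(\theta^\sigma,x)$, where $p$ ranges over probability vectors. Each maximum is nonnegative and vanishes only at $p=p^\sigma$. The prices differ, so $\gamma>0$.

Take uniform weights in (2) and move the logarithm inside the average over $j$. The resulting lower bound is zero by stationarity. Jensen's inequality is strict on any transition that changes the price, and irreducibility provides such a transition. So $g>0$.

The derivative of the inner objective at $w^\sigma$ toward the $j$-th unit vector is nonpositive. This is (4).

By (4), $q_{\sigma'}=Q_{\sigma\sigma'}/G(\sigma,\sigma')$ is feasible in (3), with value $\sum_{\sigma'}Q_{\sigma\sigma'}\log G(\sigma,\sigma')$. Every feasible $q$ satisfies $\sum_{\sigma'}q_{\sigma'}G(\sigma,\sigma')\le1$. Jensen's inequality then gives $\sum_{\sigma'}Q_{\sigma\sigma'}\log\big(q_{\sigma'}G(\sigma,\sigma')/Q_{\sigma\sigma'}\big)\le0$, so no feasible $q$ has a smaller value. □

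**Lemma 6 (Small trades can be executed).** *Let $\theta$ have a unique price $p$, with positive coordinates. Let $\|\hat\theta-\theta\|\le\delta$, and let $\hat p$ be a price of $\hat\theta$. Then $\|\hat p-p\|=O(\delta)$. If $\hat p\cdot z=0$, and $\|z\|$ and $\delta$ are below a constant depending on $\theta$, then*

$$\|\Delta(\theta,\mathrm{play}(z))-z\|=O(\delta).$$

*Proof.* The vector $\hat p$ violates the finite linear system that defines $p$ by $O(\delta)$. Hoffman's bound gives the first claim, and so $p\cdot z=O(\delta)$.

The polyhedron $\{\Delta(\theta,x)\}_x-\mathbb R^{d+1}_+$ contains $0$, since a per-round optimum has $\Delta\ge0$. Its normal cone at $0$ consists of the nonnegative multiples of prices, which is the ray through $p$. Near $0$ the polyhedron therefore coincides with the half-space $\{z':p\cdot z'\le0\}$. In particular, it contains $z-(p\cdot z)\mathbf 1$.

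So some $x$ has $\Delta(\theta,x)\ge z-O(\delta)\mathbf 1$. By Lipschitz continuity, $x=\mathrm{play}(z)$ has the same property. Also $p\cdot(\Delta(\theta,x)-z)\le O(\delta)$. Since $p$ is positive, each coordinate is bounded above by $O(\delta)$ as well. □

## B LOWER BOUNDS

Fix a policy with excess $\mathcal R$ and an instance. Let $x_t$ be the unconditional distribution of the arm in round $t$, counting the crossing pull and using the null arm after it. Then $\mathbb E[\text{reward}]\le\sum_t\mu_tx_t$ and $\sum_tC_tx_t\le(B+1)\mathbf 1$.

**Lemma 7 (Solvency).** *If $K\ge\mathcal R(V_t+1)+1/b$, then*

$$W_t:=K\mathbf 1+\sum_{s\le t}\Delta(\theta_s,x_s)\ge0.$$

*Proof.* We replace the rounds after $t$ by one fixed deterministic table. This leaves $x_1,\dots,x_t$ unchanged and gives variation at most $V_t+1$. On the new instance, the expected reward is at least its value of $\Phi$ minus $\mathcal R(V_t+1)$.

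For coordinate $0$, use the zero table. This gives $\sum_{s\le t}(\mu_sx_s-\phi(\theta_s))\ge-\mathcal R(V_t+1)$.

For coordinate $j\ge1$, give every real arm reward $1$, consumption $b$ of resource $j$, and no other consumption. Each later round has $\phi=1$, and the total later reward is at most $(B+1-S_{t,j})/b$. Therefore

$$\sum_{s\le t}\mu_sx_s+\frac{B+1-\sum_{s\le t}(C_sx_s)_j}{b}\ \ge\ \sum_{s\le t}\phi(\theta_s)+T-t-\mathcal R(V_t+1).$$

Since $B/b=T$, this implies $W_{t,j}\ge0$. □

*Proof of Theorem 1.* Assume $\mathcal L<\infty$ and take $K=\mathcal R(V+1)+1/b$. The definition of a price and Lemma 7 give $p_1\cdot W_1\le K$ and

$$p_{t+1}\cdot W_{t+1}\le p_{t+1}\cdot W_t\le\Big(\max_j\frac{p_{t+1,j}}{p_{t,j}}\Big)\,p_t\cdot W_t.$$

Hence $p_T\cdot W_T\le Ke^{\mathcal L}$. The budget bound gives $W_{T,j}\ge W_{T,0}-1/b$ for all $j$. So $p_T\cdot W_T\ge W_{T,0}-1/b\ge\mathbb E[\text{reward}]-\Phi=\Gamma_b-\mathrm{Reg}$. □

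*Proof of Theorem 2.* Assume $\eta<1$ and let $n=\min\{N,\lfloor(1-\eta/2)\Lambda/g\rfloor\}$. Then $n\to\infty$ and $n=O(\log T)$. Take $K=\mathcal R(n+1)+1/b\le T^{2/3+o(1)}$.

For $k\le n$, the vector $W_{kP}$ is nonnegative and depends only on the regimes $\sigma_1,\dots,\sigma_k$. Put $M_k=p^{\sigma_k}\cdot W_{kP}$. Then $M_1\le K$ and $M_{k+1}\le p^{\sigma_{k+1}}\cdot W_{kP}$. By (4),

$$\mathbb E\Big[\frac{M_{k+1}}{G(\sigma_k,\sigma_{k+1})}\,\Big|\,\sigma_1,\dots,\sigma_k\Big]\le M_k.$$

So $M_k/\prod_{i<k}G(\sigma_i,\sigma_{i+1})$ is a nonnegative supermartingale. By Markov's inequality and the ergodic theorem, with probability tending to one,

$$M_n\le\ell Ke^{ng+o(n)}\le P\,T^{o(1)}e^{-\eta\Lambda/2}=o(P).$$

The last step uses $\Lambda\ge c\log T$.

The prices are positive, so $\|W_{nP}\|=o(P)$. Also $K=o(P)$. The first $n$ seasons therefore have expected consumption $s=bnP\mathbf 1+o(P)$ and expected reward $X=nP(\bar\phi+o(1))$. Their regime counts are $\nu=nP(\pi+o(1))$.

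Let $\nu'$ count the remaining rounds. The policy's expected reward is at most $X+J(\nu',(B+1)\mathbf 1-s)$. Superadditivity gives

$$\mathrm{LP}+O(1)\ge J(\nu,s)+J(\nu',(B+1)\mathbf 1-s).$$

Hence $\mathrm{Reg}\ge J(\nu,s)-X-O(1)=nP(\gamma-o(1))$. □

## C SAFETY OF KELLY-BWK

Define the realized balances

$$U_{t,0}=\sum_{s\le t}(r_s-\phi(\theta_s)),\qquad U_{t,j}=U_{t,0}+t-S_{t,j}/b,\qquad u_t=\min_jU_{t,j}=U_{t,0}-y_t.$$

A full cell $I$ of length $h$ is *bad* for an epoch if it begins after the guess is fixed and some $t\in I$ has $\|\theta_t-\hat\theta\|>3\delta_h+V(I)$. Put $D=\lceil4\ell T^{1/3}\rceil$.

**Lemma 8 (Good event).** *On any instance, the following hold together with probability $1-O(T^{-2})$.*

- *(G1) Every swept interval $I$ with $|I|\ge m$ satisfies $\|\hat\theta_I-\theta_t\|\le\delta_{|I|}+V(I)$ for all $t\in I$.*
- *(G2) At each scale, every epoch ends no later than the end of its $D$-th bad cell. Marked cells cover $O(\ell T^{2/3})$ rounds.*
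- *(G3) On every interval $I$, the total outcome is within $O(\sqrt{\ell|I|})$ of the sum of the means of the pulled arms. The same holds for the means of the chosen mixtures.*
- *(G4) Throughout Stage 1, $u_t\ge-2\mathcal R_0(V_t+1)$. Every base run that reaches its horizon meets the base guarantee.*

*Proof.* For (G1), apply Hoeffding's inequality to the potential outcomes of a sweep of each of the at most $T^2$ intervals. Every arm has at least $|I|/(2m)$ samples, so each entry fails with probability at most $2e^{-5\ell}$. Azuma's inequality and the same union bound give (G3).

When a guess is fixed, its bad cells are determined, and their marks are independent of the history. At a given scale, the first $D$ of them are all unmarked with probability at most $T^{-4}$. By (G1), a marked bad cell ends the epoch. A union bound over epochs and scales gives the first part of (G2). Chernoff's bound allows $O(T^{2/3}/h+\ell)$ marked cells at scale $h$, which gives the second part.

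For (G4), apply the base guarantee to the $d+1$ continuations in Lemma 7 after each base round. A realized balance below $-\mathcal R_0(V_t+1)$ would violate the guarantee on the corresponding continuation, so it has probability at most $T^{-3}$. Take a union bound. The $O(\ell^4\sqrt T)$ check rounds change the balances by less than $\mathcal R_0(1)$. The base guarantee applies to Stage 3 conditionally on the history. □

**Lemma 9 (Audit).** *On the good event, at every time $t$ of Stage 2,*

$$\sum_{\tau<s\le t}\big(\phi(\theta_s)-\hat\phi_s\big)\le fe_t+\widetilde O\big((1+V)^{1/3}T^{2/3}\big).$$

*Proof.* Identification rounds contribute at most zero, so consider the other rounds. Let $h^*$ be the largest scale not exceeding $\max\{2m,(T/(1+V))^{2/3}\}$. Let $I_s$ be the cell of that scale containing $s$.

Call $s$ *exceptional at scale $h$* if its cell at that scale is bad, began before the guess was fixed, or runs past $T$. By (G2), each epoch has at most $(D+2)h$ such rounds.

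If $s$ is exceptional at no scale up to $h^*$, then $\|\theta_s-\hat\theta\|\le3\delta_{h^*}+V(I_s)$. Otherwise let $h$ be its smallest exceptional scale. Then $\|\theta_s-\hat\theta\|\le3\delta_{h/2}+V(I_s)$. At the smallest scale this holds because $\delta_{h/2}\ge1$.

The sum of these distances is at most

$$e_t\sum_h3\delta_{h/2}(D+2)h+3\delta_{h^*}T+h^*V=O\big(e_t\ell^{3/2}T^{2/3}\big)+\widetilde O\big((1+V)^{1/3}T^{2/3}\big).$$

The claim follows because $\phi$ is Lipschitz and $f=\ell^2T^{2/3}$. □

*Proof of Theorem 3, part 1.* In Stage 1, the base policy and the checks each stay within $b$ times the number of rounds assigned to them. Stage 2 pulls only when a unit of every resource remains. At its end $t$, each resource has at least $b(T-t-y_t)$ left, which funds Stage 3. This proves feasibility.

Work on the good event, whose failure costs $O(1/T)$ in expectation. If Stage 1 never ends, (1) follows from the base guarantee and the count of check rounds.

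Otherwise (G1) gives $1/\ell<2\delta_{\ell^4}+3V$, so $V\ge1/(4\ell)$. Both $R$ and $(1+V)^{1/3}T^{2/3}$ are then $\widetilde O(V^{1/3}T^{2/3})$.

Let Stage 2 end at $t$. If $t>\tau$, then $Z_{t-1}\ge0$. By Lemma 9 and (G4),

$$u_{t-1}\ge U_{\tau,0}-R-\widetilde O\big((1+V)^{1/3}T^{2/3}\big)\ge-\widetilde O\big(V^{1/3}T^{2/3}\big).$$

One round changes $u$ by $O(1)$, so the same bound holds for $u_t$. If $t=\tau$, it holds directly by (G4). The total reward is at least $\Phi+u_t-1-\mathcal R_0(V)$, which proves (1). □

## D REGRET ON SEASONAL INSTANCES

We prove part 2 of Theorem 3. Put $\zeta=\eta/3$. If $N\le(1+2\zeta)\Lambda/g$, part 1 gives $\mathrm{Reg}\le(\gamma+o(1))T$ with probability tending to one, which suffices. So assume $N>(1+2\zeta)\Lambda/g$, and put $n^*=\lceil(1+\zeta)\Lambda/g\rceil$.

We use two comparisons repeatedly. First, $E/P\le T^{-c+o(1)}$. Second, every fixed power of $\kappa$ is $o(\Lambda)$.

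### D.1 TYPICAL SEQUENCES

A *run* is a maximal stretch of seasons with one regime. The *jump chain* is the chain of regimes of successive runs. A season is *atypical* if the $\kappa^2$ seasons that start with it have frequencies more than $\kappa^{-1/4}$ from $\pi$. For this definition, extend the chain beyond season $N$.

**Lemma 10.** *With probability tending to one, the following hold.*

- *(C1) The first run has fewer than $\kappa$ seasons. The next $\kappa^5$ runs have at most $\kappa^6$ seasons in total, and their transition frequencies are within $o(1)$ of the jump chain.*
- *(C2) In the first $n^*$ seasons, each transition $\sigma\to\sigma'$ occurs $(\pi_\sigma Q_{\sigma\sigma'}+o(1))n^*$ times.*
- *(C3) Every prefix and every suffix of at least $\kappa^5$ seasons has frequencies within $\kappa^{-2}$ of $\pi$.*
- *(C4) For every $n\le N$, at most $n/\ell^2$ of the first $n$ seasons are atypical.*

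*Proof.* Run lengths have bounded means. Markov's inequality and the ergodic theorem give (C1) and (C2).

For a finite irreducible chain, the Poisson equation writes each centered visit count as a martingale with bounded increments plus $O(1)$. By Azuma's inequality, $n$ consecutive seasons have frequency error above $\xi$ with probability $O(e^{-\Omega(n\xi^2)})$. Summing over $n\ge\kappa^5$ with $\xi=\kappa^{-2}$ gives (C3).

A season is atypical with probability $O(e^{-\Omega(\kappa^{3/2})})=o(\ell^{-3})$. Apply Markov's inequality at level $n/(2\ell^2)$ for each of the $O(\ell)$ powers of two $n\le2N$. This gives (C4). □

Fix such a sequence and work on the good event of Lemma 8. All estimates below are uniform on that event. We proceed forward in time and check that Stage 2 does not end before the last $\kappa^3H$ rounds.

### D.2 THE GUESSES ARE CORRECT

The regime tables are separated by a constant, and $\delta_{\ell^4}=o(1/\ell)$. So $\tau$ falls within $O(\sqrt T)$ rounds after the first change. By (C1), $P\le\tau\le\kappa P$.

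By induction, one epoch begins near the start of each later run. Its identification lies inside the run, since $P\gg\bar h$. Its guess is the unique library table for that regime, and has error at most $\delta$. Cells inside the run pass the test, because $\delta_h+\delta\le2\delta_h$. In the next run, all cells of a suitable scale $h=O(\ell)$ are bad. By (G2), the next epoch begins within $O(\ell^2T^{1/3})$ rounds of that run's start.

Call a round of Stage 2 *regular* if the trader plays it under the correct guess. There is one long identification sweep per regime, and $N\le T^{1/3}$. Hence only $O(E)$ rounds are irregular, and $\sum_s|\phi(\theta_s)-\hat\phi_s|=O(E)$.

At time $\tau$, (G4) gives $U_\tau\ge-O(E)\mathbf 1$. All but $O(\sqrt T)$ earlier rounds have regime $\sigma_1$, so (G3) gives $p^{\sigma_1}\cdot U_\tau\le O(E)$. The price is positive, so $\|U_\tau\|=O(E)$. Consequently,

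$$Z_t=R+u_t-fe_t+O(E).\tag{5}$$

### D.3 THE CAPITAL COMPOUNDS

By (C1) and (C3), Phase A finds every regime and yields $\|\hat\pi-\pi\|=O(\kappa^{-2})$. The estimate $\hat Q$ converges to the jump chain. Lemma 6 gives $\hat p^\sigma=p^\sigma+O(\delta)$.

Put $\hat G(\sigma,\sigma')=\sum_j\hat w^\sigma_j\hat p^{\sigma'}_j/\hat p^\sigma_j$. Self-transitions contribute zero to (2), so $Q$ and its jump chain have the same optimal weights. The estimated objectives converge uniformly in $w$. Therefore

$$\sum_{\sigma,\sigma'}\pi_\sigma Q_{\sigma\sigma'}\log\hat G(\sigma,\sigma')=g-o(1).$$

Each transfer in Phase B takes $L\le P/\kappa+1$ rounds, so it finishes in the season in which it starts. Each change of regime multiplies $M$ by $\hat G$. Phase A takes $o(n^*)$ seasons, and $\log(2M^+/R)=(1+o(1))\Lambda$. By (C2), Phase B ends within the first $n^*$ seasons.

All holdings are $O(M^+)$. Every transfer therefore has $\|z\|=O(\kappa^{-2})$, and it has $\hat p^\sigma\cdot z=0$ by construction. Let $A_t\ge0$ interpolate the holdings linearly during transfers, with $A_t=(R/2)\mathbf 1$ in Phase A. Lemma 6, (G3) and $T\delta=O(E)$ give

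$$U_t=A_t-(R/2)\mathbf 1+O(E)\tag{6}$$

throughout Phases A and B.

The warm-up lasts $\kappa^9H\le\kappa^{13}P$ rounds, so it ends at a time $t_1\le n^*P+o(P\Lambda)$. Until then, $e_t=O(\ell)$ and $fe_t=O(E)$. By (5) and (6), $Z_t\ge R/2-O(E)>0$ in Phases A and B, and Phase B ends with $u_t\ge M^+/2$.

Equation (6) and the length of the warm-up also give

$$\|U_t\|=o(P\Lambda)\qquad(\tau\le t\le t_1).\tag{7}$$

Since $T-t_1=\Omega(P\Lambda)$, every resource has at least $2H$ left at time $t_1$.

### D.4 THE ACCOUNT STAYS POSITIVE

Consider a block of Phase C that starts at $t$, with $n=T-t\ge\kappa^3H$. A true optimum of $J(\hat\pi,a)$ is feasible for the estimated program. Hence

$$\sum_\sigma\hat\pi_\sigma\mu^\sigma\hat x^\sigma\ge J(\hat\pi,a)-2\delta,\qquad \sum_\sigma\hat\pi_\sigma C^\sigma\hat x^\sigma\le a+2\delta\mathbf 1.\tag{8}$$

Rounding to $\tilde x$ changes both left-hand sides by $O(1/\kappa)$.

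Put $y^j=S_{t,j}/b-t$ and $y=y_t$, so that $a_j=b(1-y^j/n)$. Mixing with the null arm gives $J(\pi,a)\ge J(\pi,b\mathbf 1)-y/n$.

Call the block *typical* if it meets no atypical season. Tiling it by windows of $\kappa^2$ seasons shows that its regime frequencies are then $\pi+o(1)$. By Lemma 6, $\mathrm{play}(0)$ has $\Delta=O(\delta)$. Also $E=o(\alpha H)$. Over a typical block, (8) and (G3) therefore give

$$U_0^{\rm new}\ge U_0+\alpha H\big(\gamma-y/n-o(1)\big),\qquad (y^j)^{\rm new}\le(1-\alpha H/n)\,y^j+o(\alpha H).$$

The second inequality implies $y^{\rm new}\le y-\alpha Hy/n+o(\alpha H)$. The terms in $y/n$ cancel, so $u=U_0-y$ rises by at least $\alpha H\gamma/2$. Within any block, typical or not, $u$ moves by $O(\alpha H)$.

The warm-up lies in the first $O(\ell)$ seasons, so by (C4) all its blocks are typical. There $\alpha H=M^+/\kappa$. Thus $u$ stays positive during the warm-up and ends above $\kappa H\gamma/2$.

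Among the first $k$ later blocks, (C4) allows at most $O(\ell+k\kappa^4)/\ell^2=o(k)$ that are not typical, uniformly in $k\ge1$. The fees in one block are at most $f(H/P+2)=o(H)$. By (5), $Z_t$ stays positive.

### D.5 RE-SOLVING LOSES ALMOST NOTHING

Consider a block after the warm-up, with $n\ge\kappa^3H$. Let $\nu$ be the regime counts of the remaining rounds and $s$ the remaining budget. By (C3), $\|\nu/n-\hat\pi\|=O(\kappa^{-2})$.

By (8), the vector $(\hat\pi_\sigma\hat x^\sigma_i)$ violates the feasibility constraints and the optimality inequality of $J(\nu/n,s/n)$ by $O(\kappa^{-2})$. Hoffman's bound gives an optimal solution $v^*$ of $J(\nu,s)$ with

$$v^*_{\sigma,i}/n=\hat\pi_\sigma\hat x^\sigma_i+O(\kappa^{-2}).$$

Every pair $(\sigma,i)$ used by $\tilde x$ has $\hat x^\sigma_i\ge1/\kappa$. For these pairs, $v^*_{\sigma,i}=\Omega(n/\kappa)\gg H$.

This rules out an early end for lack of budget. If a used pair has positive mean consumption of resource $j$, then $s_j=\Omega(n/\kappa)\ge3H$, and at least $2H$ remains after the block. Otherwise only irregular rounds consume resource $j$, and there are $O(E)$ of those in total. So at least $2H-O(E)>1$ always remains.

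Let $v$ count the block's regular pulls by regime and arm. Then $v\le v^*$. The vector $v^*-v$ is feasible once these rounds and their mean consumption are removed. Let $(\nu',s')$ be the actual state after the block. Lipschitz continuity and (G3) give

$$J(\nu,s)\le\text{reward in the block}+J(\nu',s')+O\big(\sqrt{\ell H}+\text{irregular rounds in the block}\big).$$

Over all these blocks the errors sum to $O(\sqrt{\ell NT}+E)=o(P)$. Fewer than $\kappa^3H=o(P\Lambda)$ rounds remain after them. Writing $\nu_1$ for the regime counts after $t_1$, the reward after $t_1$ is therefore at least

$$J(\nu_1,B\mathbf 1-S_{t_1})-o(P\Lambda)=J(\nu_1,b(T-t_1)\mathbf 1)-o(P\Lambda),$$

where the equality uses (7).

By (7) and (C3), the reward up to $t_1$ is $t_1\bar\phi+o(P\Lambda)$. By (C3), the regime counts up to $t_1$ equal $\frac{t_1}{T-t_1}\nu_1+o(t_1)$. Homogeneity and Lipschitz continuity then give

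$$\mathrm{LP}=\frac{T}{T-t_1}J(\nu_1,b(T-t_1)\mathbf 1)+o(t_1)=J(\nu_1,b(T-t_1)\mathbf 1)+t_1J(\pi,b\mathbf 1)+o(t_1).$$

Subtract the two rewards, and add $O(1/T)$ for the failure of the good event:

$$\mathrm{Reg}\le\gamma t_1+o(P\Lambda)\le(1+\zeta+o(1))\,\gamma P\Lambda/g.$$

This proves Theorem 3. □

*Proof of Corollary 4.* In the proof of Theorem 2, now $K\le T^{\beta+o(1)}$ and $P=T^\beta e^\Lambda$, so $M_n=o(P)$ as before. In Appendix C, the larger stake adds $T^\beta$ to the excess. Appendix D uses the stake only through $R/E\to\infty$ and $\log(2M^+/R)=(1+o(1))\Lambda$, where $\Lambda\ge c\log T$. Both properties still hold. □
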